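\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\Exp}{\mathbf{E}}
\DeclareMathOperator*{\Prob}{\mathbf{Pr}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\re}{Re}
\newcommand{\stv}{S_{\mathrm{stat}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
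\newcommand{\mesh}{\mathcal{J}}
\allowdisplaybreaks

\title{\bf Estimating Statistical Similarity in Time\\ Polylogarithmic in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiplicative approximation of the statistical similarity
$\stv(P,Q):=\sum_x\min(P(x),Q(x))$.
Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran gave a deterministic approximation scheme (FPTAS) for product distributions on $[\ell]^n$, whose running time is cubic in $n$.
We show that an FPTAS exists even when $n$ is written in binary.
For products with $m$ distinct pairs of marginals and $\beta$-bit probabilities, our algorithm takes $(m\ell/\eps)\poly(\beta+\log(n\ell/\eps))$ bit operations.
This is nearly linear in $n$ for general products, and polylogarithmic in $n$ for $n$ independent samples.
The algorithm extends to distributions on a common tree and to bounded treewidth.
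We then estimate the similarity of the $n$-step trajectories of two arbitrary Markov chains on $\ell$ states, possibly reducible or periodic, in time $(1/\eps)\poly(\ell,\beta,\log(n/\eps))$.
All guarantees are multiplicative, although the similarity can be doubly exponentially small in the input length.
Finally, the common generalization of the two settings, a product of Markov chains, is $\NP$-hard even with three states per chain.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The statistical similarity of distributions $P$ and $Q$ on a finite set is the mass that they have in common,
\begin{equation}
\stv(P,Q):=\sum_x\min(P(x),Q(x)).
\end{equation}
It equals one minus their total variation distance, and twice the error of the best test between them under equal priors.

For product distributions on $[\ell]^n$, exact computation of $\stv$ is $\#\mathsf{P}$-hard~\cite{BGM23}.
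Bhattacharyya et al.~\cite[Theorem 5]{BGM25} showed that it can be approximated deterministically within a factor $1+\eps$ in time $\widetilde O(n^3\ell\log(1/(\eps\tau))/\eps)$, where $\tau$ is the least nonzero marginal probability.
They left open the extension to distributions with dependencies, such as trees.

Their algorithm handles the coordinates one at a time.
In the most familiar testing problems, however, the dimension is far larger than the description of the model.
To specify $n$ independent samples, or $n$ steps of a Markov chain, one needs a small table and $\log n$ further bits.
On such inputs, time polynomial in $n$ is exponential time.
Large deviation theory identifies the limit of $\frac1n\ln\stv$, but a multiplicative approximation requires $\ln\stv$ itself to within $\eps$.
Can this be found in time polynomial in the length of the description?

We show that it can, both for product distributions whose marginals are repeated arbitrarily many times and for arbitrary finite Markov chains.
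The first algorithm also lowers the dependence on $n$ from cubic to nearly linear on the inputs of~\cite{BGM25}, and it covers distributions on a common tree.

\subsection{Motivating Applications}

A basic question in planning an experiment is how many observations are needed to bring the Bayes error below a target $\delta$.
If the hypotheses are close, then the answer is very large.
If $\delta$ is small, then an estimate of the error is useful only when it is accurate at the scale of $\delta$.
Doubling and bisection with our algorithms locate a sample size $n$ at which the error crosses $\delta$, up to a factor $e^{\eps}$ in the error, at a cost polylogarithmic in $n$.

Markov models raise the same question for dependent observations.
Models of wear or of disease progression have irreversible transitions, so the chains are reducible.
The Chernoff bound can then overestimate the Bayes error by a factor exponential in $n$ (Example~\ref{ex:gadget}).
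Our guarantee does not depend on irreducibility or on a mixing time.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation and proves two basic estimates.
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:results} states the results.
Products are treated in Section~\ref{sec:product}, Markov chains in Section~\ref{sec:markov}, and hardness in Section~\ref{sec:hard}.
Section~\ref{sec:conclusion} lists open questions.
The appendices prove the two claims about numerical integration that the algorithms use.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm, $\ln$ for the natural one, and $\|\cdot\|$ for the spectral norm.
Every input probability is a fraction with numerator and denominator at most $2^\beta$, where $\beta\ge1$ is an integer.
Nonzero input probabilities are therefore at least $2^{-\beta}$.
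We assume $0<\eps\le1$, and we measure time in bit operations.

Since $\stv$ may be of order $2^{-\beta n}$, it cannot be written in fixed-point notation in the time that we allow.
We output its logarithm.

\begin{definition}
An \emph{$\eps$-estimate} of a number $S\ge0$ is the answer ``zero'' if $S=0$, and otherwise a rational $y$ with $|y-\ln S|\le\eps$.
\end{definition}

An $(\eps/3)$-estimate yields a $(1+\eps)$-multiplicative approximation in floating-point notation.
So a deterministic algorithm that finds $\eps$-estimates in time polynomial in the input length and $1/\eps$ is an FPTAS.

Let $\Omega$ be the intersection of the supports of $P$ and $Q$, and let $L(x):=\ln(P(x)/Q(x))$ on $\Omega$.
For $U\subseteq\Omega$, $z\in\mathbb C$, $0<\sigma\le1$, and a standard normal variable $Z$, define
\[
H_U(z):=\sum_{x\in U}P(x)^zQ(x)^{1-z},
\qquad
S_\sigma(U):=\sum_{x\in U}Q(x)\,\Exp\bigl[\min(1,e^{L(x)+\sigma Z})\bigr].
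\]
We abbreviate $H:=H_\Omega$ and $S:=\stv(P,Q)$.

\begin{proposition}
\label{prop:smooth}
We have $e^{-\sigma}S\le S_\sigma(\Omega)\le e^{2\sigma}S$.
For every $t\in(0,1)$,
\begin{equation}
\label{eq:integral}
S_\sigma(U)=\int_{\mathbb R}\kappa_t(\xi)\,H_U(t+\ii\xi)\,d\xi,
\qquad\text{where }\ \kappa_t(\xi):=\frac{e^{\sigma^2z^2/2}}{2\pi z(1-z)}\ \text{ at }z=t+\ii\xi .
\end{equation}
Moreover, $\int_{|\xi|>T}|\kappa_t(\xi)|\,d\xi\le e^{-\sigma^2T^2/2}$ for $T\ge1$.
\end{proposition}

\begin{proof}
The logarithm of $s\mapsto\min(1,e^s)$ is $1$-Lipschitz.
Hence the ratio of a term of $S_\sigma(\Omega)$ to the corresponding term of $S$ is at least $\Exp[e^{-\sigma|Z|}]\ge e^{-\sigma}$ and at most
$\Exp[e^{\sigma|Z|}]=2e^{\sigma^2/2}\Prob[Z\le\sigma]\le e^{\sigma^2/2}(1+\sigma)\le e^{2\sigma}$.

For $0<\re z<1$ we have $\int\min(1,e^s)e^{-zs}ds=1/(z(1-z))$.
By Fourier inversion,
\[
\min(1,e^s)=\int_{\mathbb R}\frac{e^{zs}}{2\pi z(1-z)}\,d\xi .
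\]
To get \eqref{eq:integral}, put $s=L(x)+\sigma Z$, take expectations, multiply by $Q(x)$, and sum over $U$.
The tail bound follows from $|\kappa_t(\xi)|\le e^{1/2}e^{-\sigma^2\xi^2/2}/(2\pi\xi^2)$.
\end{proof}

The Chernoff bound says that $S\le H(t)$ for $t\in[0,1]$.
For products we need a converse that loses only a polynomial factor in $n$.

\begin{proposition}
\label{prop:chernoff}
Let $P,Q$ be product distributions with $n$ coordinates whose nonzero marginal probabilities are at least $2^{-\beta}$.
Then $S\ge e^{-\beta}(n+1)^{-3}\min_{t\in[0,1]}H(t)$.
\end{proposition}

\begin{proof}
Assume $\Omega\ne\emptyset$, and let $t$ attain the minimum.
Under the product distribution $\mu:=P^tQ^{1-t}/H(t)$ on $\Omega$, the variable $L$ is a sum of $n$ independent terms in $[-\beta,\beta]$.
Also
\begin{equation}
\label{eq:tilt}
S=H(t)\Exp_\mu\bigl[\min(e^{-tL},e^{(1-t)L})\bigr],
\qquad H'(t)=H(t)\Exp_\mu[L].
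\end{equation}
If $t<1$, then $\Exp_\mu[L]\ge0$.
Since $L\le n\beta$, this forces $\Prob_\mu[L\ge-\beta]\ge1/(n+1)$.
In the same way, $\Prob_\mu[L\le\beta]\ge1/(n+1)$ if $t>0$.
By \eqref{eq:tilt}, these bounds settle the cases $t=0$ and $t=1$.

Let $0<t<1$, and draw $X,X'$ independently from $\mu$.
With probability at least $(n+1)^{-2}$, both $L(X)\ge-\beta$ and $L(X')\le\beta$.
Turn $X$ into $X'$ one coordinate at a time.
Each step moves $L$ by at most $2\beta$, so on this event one of the $n+1$ strings visited has $|L|\le\beta$.
Each of these strings has law $\mu$.
Thus $\Prob_\mu[|L|\le\beta]\ge(n+1)^{-3}$, and \eqref{eq:tilt} finishes the proof.
\end{proof}

We use three standard facts about numerical computation.
\begin{enumerate}
\item[(F1)] Given data in $\mathbb Q(\ii)$, one can compute $e^w$, a logarithm of $w\neq0$, and all roots of a polynomial to within $2^{-b}$.
The time is polynomial in $b$ and the input length and, for $e^w$, in $\max(\re w,0)$~\cite{Bre76,Pan02}.
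\item[(F2)] Consider a sequence of $s$ arithmetic operations in which all exact values have modulus at most $2^K$ and all divisors have modulus at least $2^{-K}$, where $K\ge1$.
One operation magnifies small absolute errors by at most $2^{O(K)}$.
So $O(sK+b)$ bits of working precision give the results to within $2^{-b}$.
\item[(F3)] Ternary search minimizes a convex $K$-Lipschitz function on a subinterval of $[0,1]$, up to an error $\delta$ in value, in $O(\log(2+K/\delta))$ rounds.
Approximate evaluations suffice, since an evaluation error $\delta'$ raises the minimum over the surviving interval by at most $2\delta'$ per round.
\end{enumerate}

\section{Related Work}
\label{sec:related}

The closest work is the FPTAS of~\cite{BGM25}.
It adapts the likelihood-ratio sparsification of Feng, Liu, and Liu~\cite{FLL24}, who approximated the total variation distance of products and of $n$-step Markov chains in time polynomial in $n$.
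For that distance there is now a randomized linear-time algorithm for products~\cite{ABG26}, and there are approximation schemes for mixtures and latent trees~\cite{FFYZ26,Fu26,BCFM26}.
These algorithms take time at least linear in the dimension, and for $\stv$ they give only additive error.
Kiefer~\cite{Kie18} studied the complexity of the distance for hidden Markov models.

Numerical privacy accounting also evaluates functionals of a sum of log-likelihood ratios.
Ghazi, Kamath, Kumar, and Manurangsi~\cite{GKKM22}, improving on~\cite{GLW21}, handle $n$ identical factors in time polylogarithmic in $n$ when the total log-likelihood ratio stays bounded with high probability.
Their error is additive, and their running time is proportional to the effective range of this ratio.
For a fixed pair of distinct marginals with full support, that range is linear in $n$ and $\stv$ is exponentially small.

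Exponential tilting goes back to Cram\'er and to Chernoff~\cite{Che52}, and sharp asymptotics to Bahadur and Ranga Rao~\cite{BR60}.
Inversion formulas like \eqref{eq:integral} underlie the Fourier and saddle-point accountants~\cite{ZDW22,AAC22}.
Watanabe and Hayashi~\cite{WH14} give finite-length upper and lower bounds for testing irreducible Markov chains.
Such expansions and bounds do not provide an arbitrary prescribed relative accuracy on every input in polynomial time.

Two of our other ingredients are classical.
Lemma~\ref{lem:types} uses the method of Markov types~\cite{Whi55,DLS81}, with the last-exit argument from the BEST theorem.
Our integration routine uses repeated integration by parts away from stationary points; see~\cite{IN05}, and see~\cite{GHH23} for a numerical method for polynomial phases.
We prove the bit-complexity bounds that we need from it.

\section{Our Results}
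\label{sec:results}

Our first result concerns products in which each marginal comes with a multiplicity.

\begin{theorem}
\label{thm:product}
Let $P=\bigotimes_{j=1}^mP_j^{\otimes n_j}$ and $Q=\bigotimes_{j=1}^mQ_j^{\otimes n_j}$, where $P_j,Q_j$ are distributions on $[\ell]$ and the integers $n_j\ge1$ are given in binary.
Let $n=\sum_jn_j$.
An $\eps$-estimate of $\stv(P,Q)$ can be computed deterministically in time
\[
\frac{m\ell}{\eps}\cdot\poly\Bigl(\beta+\log\frac{n\ell}{\eps}\Bigr).
\]
\end{theorem}

Taking every $n_j=1$ recovers the FPTAS of~\cite{BGM25}.
When $\beta$ is polylogarithmic, the time drops from $\widetilde O(n^3\ell/\eps)$ to $\widetilde O(n\ell/\eps)$.
(The dependence on $\beta$ is polynomial here and linear there.)
Taking $m=1$ gives time polylogarithmic in the number of samples.
The factors may themselves be high-dimensional.

\begin{corollary}
\label{cor:tree}
Suppose instead that each $P_j,Q_j$ is a pair of Bayes nets on the same $v$ variables over $[\ell]$.
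Suppose that each pair is given with a tree decomposition of width $w\ge1$ such that, for both nets, every node lies in a bag together with its parents.
Then an $\eps$-estimate can be computed deterministically in time $(m/\eps)\,\ell^{O(w)}\poly(v\beta+\log(n\ell/\eps))$.
In particular, $\stv$ has an FPTAS for two distributions on a common tree.
\end{corollary}

Our second result allows dependence along the whole of an exponentially long sequence.

\begin{theorem}
\label{thm:markov}
Let $P$ and $Q$ be the laws of $(X_0,\dots,X_n)$ under two time-homogeneous Markov chains on $[\ell]$, with arbitrary initial distributions and transition matrices, and with $n\ge1$ given in binary.
An $\eps$-estimate of $\stv(P,Q)$ can be computed deterministically in time $(1/\eps)\poly(\ell,\beta,\log(n/\eps))$.
\end{theorem}

Both theorems are proved by evaluating \eqref{eq:integral}, and there are two obstacles.
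The first is cancellation, which must cost no more than polylogarithmically many bits in $n$.
For products, Proposition~\ref{prop:chernoff} provides a $t$ for which this holds.
For Markov chains there may be no such $t$.
We write the set of trajectories as a signed combination of fewer than $2\ell^2$ sets, each with its own $t$.
The second obstacle is that the integrand may oscillate on the order of $n$ times.
We put it locally in the form $ge^{\Phi}$ and integrate it in time polylogarithmic in the size of $\Phi$.

The last result marks the limits of these algorithms.

\begin{theorem}
\label{thm:hard}
Computing a $1$-estimate of $\stv(P,Q)$ is $\NP$-hard in each of the following cases.
\begin{enumerate}
\item[(a)] $P$ and $Q$ are each a product of $m$ three-state Markov chains, all run for the same number $n$ of steps, with $n$ in binary.
\item[(b)] $P$ and $Q$ are Bayes nets of in-degree one over a ternary alphabet, on different graphs.
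\end{enumerate}
\end{theorem}

Case (a) becomes tractable if the chains are memoryless, by Theorem~\ref{thm:product}, or if $m$ is fixed, by Theorem~\ref{thm:markov}.
Case (b) is a routine reduction, included to show that the shared decomposition in Corollary~\ref{cor:tree} is needed.

\section{Estimating Statistical Similarity for Products}
\label{sec:product}

This section proves Theorem~\ref{thm:product}.
We begin with a partition of the range of integration, which Section~\ref{sec:markov} also uses.

\begin{definition}[Mesh]
\label{def:mesh}
Given an integer $B\ge\max(10,\beta+\log(n/\eps))$, let $\sigma,\eta,r_0,T$ be the powers of two with
\[
\frac{\eps}{16}<\sigma\le\frac\eps8,\qquad
\frac1{16n\beta}<\eta\le\frac1{8n\beta},\qquad
\frac1{64\beta}<r_0\le\frac1{32\beta},\qquad
\frac{2B}\sigma\le T<\frac{4B}\sigma .
\]
Cut $[-T,T]$ at the points $\pm2^k\eta/4$, $k\ge0$.
Bisect the resulting intervals until each has the form $[c-r,c+r]$ with $r\le r_0$.
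The \emph{mesh} $\mesh$ is the set of these pieces.
\end{definition}

Note that $|\mesh|=O(B^2/\eps)$, and that the tail in Proposition~\ref{prop:smooth} is at most $e^{-2B^2}$.
By the same proposition, any real $\widehat S$ with
\begin{equation}
\label{eq:goal}
|\widehat S-S_\sigma(\Omega)|\le\eps S/8
\end{equation}
lies between $e^{-\eps/2}S$ and $e^{\eps/2}S$.
When $S>0$, it therefore suffices to output $\ln\widehat S$ to within $\eps/2$.

Call a function \emph{$B$-tame} if it is analytic in a neighborhood of the disc $|y|\le2$ and has modulus at most $2^B$ on that disc.

\begin{proposition}
\label{prop:mesh}
For $t\in[\eta,1-\eta]$ and $[c-r,c+r]\in\mesh$, the function $y\mapsto r\kappa_t(c+ry)$ is analytic on $|y|\le2$ and has modulus at most $\eta^{-2}$ there.
\end{proposition}

\begin{proof}
The poles of $\kappa_t$ are $\ii t$ and $-\ii(1-t)$.
Bisection only shrinks the disc $|\xi-c|\le2r$.
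For the interval $[-\eta/4,\eta/4]$, this disc is at distance at least $\eta/2$ from the poles.
For an interval $\pm[s,2s]$, it lies in the region $|\re\xi|\ge s/2\ge\eta/8$.
So $z=t+\ii\xi$ satisfies $|z|,|1-z|\ge\eta/8$.
Since $r\le1/32$, we also have $|\re z|\le2$ and $|e^{\sigma^2z^2/2}|\le2$.
The bound follows.
\end{proof}

The next claim is proved in Appendix~\ref{app:scalar}.
Its phase $\Phi$ may be exponentially large in $B$.

\begin{claim}
\label{clm:scalar}
Let $B\ge10$, let $g$ and $\Phi$ be $B$-tame, and suppose that $\re\Phi\le B$ on $[-1,1]$.
Given the first $10B$ Taylor coefficients of $g$ and $\Phi$ at $0$, each to within $2^{-10B}$, one can compute $\int_{-1}^1g(y)e^{\Phi(y)}dy$ to within $2^{-B}$ in time $\poly(B)$.
\end{claim}

\paragraph{Setting and Algorithm Definition.}

Let $B:=\lceil c_0(\beta+\log(n\ell/\eps))\rceil$ for a sufficiently large absolute constant $c_0$.
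Let $\Omega_j,L_j,H_j$ be the objects $\Omega,L,H$ of the pair $P_j,Q_j$, so that $H=\prod_jH_j^{n_j}$.
If some $\Omega_j$ is empty, then $S=0$.
Otherwise $\ln H$ is convex and $n\beta$-Lipschitz on $[0,1]$.
As $n\beta\eta\le1/8$, fact (F3) finds a rational $t$ with
\begin{equation}
\label{eq:t}
\eta\le t\le1-\eta,\qquad H(t)\le e\cdot\min_{s\in[0,1]}H(s).
\end{equation}
Define
\[
\varphi_j(\xi):=\frac{H_j(t+\ii\xi)}{H_j(t)}=\sum_{x\in\Omega_j}\mu_j(x)e^{\ii\xi L_j(x)},
\qquad \mu_j:=\frac{P_j^tQ_j^{1-t}}{H_j(t)} .
\]
Then $|\varphi_j|\le1$ on the real line, and \eqref{eq:integral} becomes
\begin{equation}
\label{eq:I}
I:=\frac{S_\sigma(\Omega)}{H(t)}=\int_{\mathbb R}\kappa_t(\xi)\prod_{j=1}^m\varphi_j(\xi)^{n_j}\,d\xi .
\end{equation}

Fix a piece $[c-r,c+r]\in\mesh$.
Since $|L_j|\le\beta$, for $|y|\le2$ we have
\begin{equation}
\label{eq:variation}
|\varphi_j(c+ry)-\varphi_j(c)|\le e^{2r\beta}-1\le1/10 .
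\end{equation}
Using an approximation of $|\varphi_j(c)|$, label each $j$ as \emph{small} or \emph{large}, so that $|\varphi_j(c)|\le2/5$ for small $j$ and $|\varphi_j(c)|\ge3/10$ for large $j$.
For small $j$, \eqref{eq:variation} gives $|\varphi_j(c+ry)|\le1/2$ on the disc.
For large $j$, it gives $|\varphi_j(c+ry)/\varphi_j(c)-1|\le1/3$.
In that case choose a logarithm of $\varphi_j(c)$ with imaginary part in $[-4,4]$.
It extends to an analytic function $\ln\varphi_j(c+ry)$ of modulus at most $6$ on the disc.
Put
\begin{equation}
\label{eq:gPhi}
g(y):=r\kappa_t(c+ry)\prod_{j\text{ small}}\varphi_j(c+ry)^{n_j},
\qquad
\Phi(y):=\sum_{j\text{ large}}n_j\ln\varphi_j(c+ry).
\end{equation}
The piece contributes exactly $\int_{-1}^1ge^\Phi$ to \eqref{eq:I}.
On the disc, $|g|\le\eta^{-2}$ and $|\Phi|\le6n$, so both functions are $B$-tame.
On $[-1,1]$ we have $\re\Phi\le0$.
Thus Claim~\ref{clm:scalar} applies, and we arrive at Algorithm~\ref{alg:product}.

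\begin{algorithm}[ht]
\caption{Statistical similarity of products with multiplicities.}
\label{alg:product}
\begin{algorithmic}[1]
\REQUIRE $(P_j,Q_j,n_j)$ for $j\in[m]$, and $\eps$.
\ENSURE An $\eps$-estimate of $\stv(P,Q)$.
\STATE If some $\Omega_j$ is empty, answer ``zero'' and stop.
\STATE Find $t$ satisfying \eqref{eq:t}, and set $\widehat I\gets0$.
\FOR{each piece $[c-r,c+r]\in\mesh$}
\STATE Label every $j\in[m]$ as small or large.
\IF{$\sum_{j\text{ small}}n_j<B$}
\STATE Compute the first $10B$ Taylor coefficients of $g$ and $\Phi$ in \eqref{eq:gPhi}.
\STATE Approximate $\int_{-1}^1ge^\Phi$ by Claim~\ref{clm:scalar}, and add the real part to $\widehat I$.
\ENDIF
\ENDFOR
\RETURN $\ln\widehat I+\sum_jn_j\ln H_j(t)$, computed to within $\eps/2$.
\end{algorithmic}
\end{algorithm}

\paragraph{Running Time.}

We have $2^{-\beta}\le H_j\le1$ on $[0,1]$, so finding $t$ takes time $m\ell\poly(B)$.
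The coefficient of $y^k$ in $\varphi_j(c+ry)$ is
\[
\sum_{x\in\Omega_j}\mu_j(x)\,e^{\ii cL_j(x)}\,\frac{(\ii rL_j(x))^k}{k!}.
\]
By (F1), the first $10B$ coefficients can be found to $\poly(B)$ bits in time $\ell\poly(B)$.
For large $j$, the coefficients of the logarithm come from the series of $\ln(1+s)$ with $s=\varphi_j(c+ry)/\varphi_j(c)-1$.
The function $g$ is needed only when it has fewer than $B$ factors $\varphi_j$.
Each of these computations, and the expansion of $\kappa_t$, takes $\poly(B)$ operations on numbers of modulus $2^{\poly(B)}$, with divisors of modulus at least $2^{-\poly(B)}$.
So (F2) applies to each of them.
Summing over $j$ with the weights $n_j$ costs $O(\log n)$ more bits of precision.
One piece therefore takes time $m\ell\poly(B)$, and the total is $(m\ell/\eps)\poly(B)$.

\paragraph{Correctness.}

It remains to bound the error.

\begin{lemma}
If $S>0$, then $\widehat S:=H(t)\widehat I$ satisfies \eqref{eq:goal}.
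\end{lemma}

\begin{proof}
On a skipped piece, $|ge^\Phi|\le\eta^{-2}2^{-B}$ throughout $[-1,1]$.
Every other piece is computed to within $2^{-B}$.
The range $|\xi|>T$ contributes at most $e^{-2B^2}$.
Hence $|\widehat I-I|\le2(|\mesh|+1)\eta^{-2}2^{-B}$.
Proposition~\ref{prop:chernoff} and \eqref{eq:t} give $H(t)\le e^{\beta+1}(n+1)^3S$.
Therefore
\[
|\widehat S-S_\sigma(\Omega)|\le O\bigl(e^\beta\beta^2n^5B^2\,2^{-B}/\eps\bigr)\cdot S,
\]
which is at most $\eps S/8$ when $c_0$ is large enough.
\end{proof}

Theorem~\ref{thm:product} follows.

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
Regard each net as one coordinate with alphabet $[\ell]^v$.
Its nonzero probabilities are at least $2^{-v\beta}$, so the analysis holds with $v\beta$ in place of $\beta$.
The algorithm enumerates the alphabet only to test whether $\Omega_j$ is empty, and to compute values and Taylor coefficients of $H_j$.

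Now $P_j(x)^zQ_j(x)^{1-z}$ is a product of $2v$ factors $p^z$ or $q^{1-z}$.
Here $p$ and $q$ are table entries, each determined by the variables of one bag, and we set a factor to $0$ when its entry is $0$.
Variable elimination over truncated power series gives the coefficients of $H_j(t+\ii(c+ry))$ in $\ell^{w+1}\poly(B)$ operations.
Each intermediate series is the truncation of a sum of at most $\ell^v$ products of such factors.
By Cauchy's estimate its coefficients are at most $2^{O(v(\beta+\log\ell))}$, so (F2) applies.
The same elimination over the Boolean semiring tests emptiness.
\end{proof}

\section{Estimating Statistical Similarity for Markov Chains}
\label{sec:markov}

This section proves Theorem~\ref{thm:markov}.
Proposition~\ref{prop:chernoff} fails for Markov chains, as the following pair shows.

\begin{example}
\label{ex:gadget}
Let $0<\theta<1$.
Both chains have states $+,-,\bot$, start uniformly on $\{+,-\}$, and never leave $\bot$.
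Under $P$, the state $+$ is absorbing, while $-$ is kept with probability $\theta$ and otherwise moves to $\bot$.
Under $Q$, the roles of $+$ and $-$ are exchanged.
Then $\Omega$ consists of two constant trajectories, and $S=\theta^n$.
But $H(t)=(\theta^{nt}+\theta^{n(1-t)})/2\ge\theta^{n/2}$ for every $t$.
\end{example}

We will need a matrix version of Claim~\ref{clm:scalar}, proved in Appendix~\ref{app:matrix}.
Here $\one$ is the all-ones vector.

\begin{claim}
\label{clm:matrix}
Let $B\ge10$, $d\le B$, and $n\le2^B$.
Let $u(y)\in\mathbb C^d$ and $M(y)\in\mathbb C^{d\times d}$ have $B$-tame entries, and suppose that $\|M(y)^k\|\le2^B$ for $y\in[-1,1]$ and $0\le k\le n$.
Given the first $20B$ Taylor coefficients of all entries, each to within $2^{-20B}$, one can compute $\int_{-1}^1u(y)^{\top}M(y)^n\one\,dy$ to within $2^{-B}$ in time $\poly(B)$.
\end{claim}

\paragraph{Setting and Algorithm Definition.}

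If $n<\ell^2$, we apply Corollary~\ref{cor:tree} to a path with $n+1$ nodes.
So assume $n\ge\ell^2$.
Use Definition~\ref{def:mesh} with $B:=\lceil c_0\ell^4(\beta+\log(n/\eps))\rceil$, where $c_0$ is again a sufficiently large absolute constant.

Let $p_0,q_0$ be the initial distributions and $p,q$ the transition matrices.
Let $G$ be the directed graph with an edge $ab$ whenever $p_{ab}q_{ab}>0$.
Call a state $a$ \emph{initial} if $p_0(a)q_0(a)>0$, and delete the states that cannot be reached from an initial state.
Then $\Omega$ is the set of $n$-step walks in $G$ that begin at an initial state.
Define
\[
A(z)_{ab}:=p_{ab}^zq_{ab}^{1-z}\ \text{ on edges},
\qquad
\pi(z)_a:=p_0(a)^zq_0(a)^{1-z}\ \text{ on initial states},
\]
with all other entries equal to zero.
For a set $V$ of states, let $\Omega[V]$ consist of the walks in $\Omega$ that stay in $V$.
With a subscript denoting restriction to $V$,
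\begin{equation}
\label{eq:transfer}
H_{\Omega[V]}(z)=\pi_V(z)^\top A_V(z)^n\one .
\end{equation}

By a \emph{component} we mean a strongly connected component of $G$ that contains an edge, possibly a loop.
Every walk in $\Omega$ repeats a state and so meets a component.
Hence $S=0$ if and only if there is no component, and in that case we answer ``zero''.

For a component $C$ and $t\in[0,1]$, let $f_C(t)$ be the natural logarithm of the spectral radius of $A_C(t)$.
This function is convex~\cite{Kin61}.
The spectral radius of a nonnegative matrix is homogeneous and monotone in its entries.
Consequently $f_C\ge-\beta\ln2$, the function $f_C$ is $\beta$-Lipschitz, and it can be evaluated by rounding the entries to small relative error and using (F1).
Call $(C,D)$ a \emph{linked pair} if $D$ is reachable from $C$, allowing $C=D$.
Put
\[
\gamma_{CD}:=\min_{t\in[0,1]}\max(f_C(t),f_D(t)),
\qquad
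\gamma:=\max_{(C,D)\text{ linked}}\gamma_{CD}.
\]
The algorithm has four steps.
\begin{enumerate}
\item For each linked pair, use (F3) to find a rational $t_{CD}\in[\eta,1-\eta]$ at which $f_C$ and $f_D$ are both at most $\gamma_{CD}+1/(4n)$.
This is possible because $\beta\eta\le1/(8n)$.
From the values at these points, find a rational $\rho$ with $\gamma+1/n\le\ln\rho\le\gamma+2/n$.
\item Let $t_1<\dots<t_K$ be the distinct points found, so $K\le\ell^2$.
For each component $C$, let $I_C$ be the smallest interval containing the points of all linked pairs that involve $C$.
Let $V_k$ consist of the components $C$ with $t_k\in I_C$, together with the states that lie in no component.
\item For each pair $(V,t)$ of the form $(V_k,t_k)$ or $(V_k\cap V_{k+1},t_k)$, approximate
\begin{equation}
\label{eq:term}
\rho^{-n}S_\sigma(\Omega[V])=\int_{\mathbb R}\kappa_t(\xi)\,\pi_V(t+\ii\xi)^\top\bigl(A_V(t+\ii\xi)/\rho\bigr)^n\one\,d\xi
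\end{equation}
by applying Claim~\ref{clm:matrix} to every piece of $\mesh$.
The identity comes from \eqref{eq:integral} and \eqref{eq:transfer}.
An empty $V$ contributes zero.
\item Add the values for the sets $V_k$, subtract those for the sets $V_k\cap V_{k+1}$, and let $\widehat I$ be the real part.
Return $n\ln\rho+\ln\widehat I$ to within $\eps/2$.
\end{enumerate}

\paragraph{Running Time.}

Steps 1, 2, and 4 take time $\poly(B)$.
Step 3 makes at most $2\ell^2|\mesh|$ calls to Claim~\ref{clm:matrix}.
The Taylor coefficients for each call are computed in time $\poly(B)$, as in Section~\ref{sec:product}.
The total is $(1/\eps)\poly(B)$.

\paragraph{Correctness.}

We show that Step 4 counts each trajectory once, that the integrands in Step 3 are not large, and that $S$ is not much smaller than $\rho^n$.

\begin{lemma}
\label{lem:cover}
We have $S_\sigma(\Omega)=\sum_{k=1}^KS_\sigma(\Omega[V_k])-\sum_{k=1}^{K-1}S_\sigma(\Omega[V_k\cap V_{k+1}])$.
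\end{lemma}

\begin{proof}
Fix $x\in\Omega$.
Any two components $C,D$ met by $x$ form a linked pair in some order, and the point of that pair lies in $I_C\cap I_D$.
So the intervals of the components met by $x$ intersect pairwise.
The largest of their left endpoints lies in all of them, and it is one of the $t_k$.
It follows that $\{k:x\in\Omega[V_k]\}$ is a nonempty set of consecutive integers.
If it has $s$ elements, then $x$ is counted $s$ times in the first sum and $s-1$ times in the second.
\end{proof}

\begin{lemma}
\label{lem:power}
For each pair $(V,t)$ in Step 3, each real $\xi$, and each $0\le k\le n$,
\[
\bigl\|(A_V(t+\ii\xi)/\rho)^k\bigr\|\le\Gamma:=(n\ell2^\beta)^\ell .
\]
\end{lemma}

\begin{proof}
The entries of $A_V(t+\ii\xi)^k$ are bounded in modulus by those of $A_V(t)^k$, so we may take $\xi=0$.
Every component $C\subseteq V$ has $t\in I_C$.
At both endpoints of $I_C$ we have $f_C\le\gamma+1/(4n)$, so convexity gives $f_C(t)\le\ln\rho$.
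In a suitable order of the states, $A_V(t)$ is block triangular, and its diagonal blocks are the matrices $A_C(t)$ and zeros.
Hence $A_V(t)/\rho$ has spectral radius at most $1$.

Since $\rho\ge2^{-\beta}$, the Frobenius norm of this matrix is at most $\ell2^\beta$.
Its Schur form is therefore $\Lambda+N$, where $\Lambda$ is diagonal with $\|\Lambda\|\le1$, and $N$ is strictly upper triangular with $\|N\|\le\ell2^\beta$.
In the expansion of $(\Lambda+N)^k$, every product with $\ell$ or more factors $N$ vanishes.
The norm is thus at most $\sum_{j<\ell}\binom kj(\ell2^\beta)^j\le\Gamma$.
\end{proof}

\begin{lemma}
\label{lem:types}
We have $\ln S\ge n\gamma-O(\ell^4(\beta+\log n))$.
\end{lemma}

\begin{proof}
For a nonnegative vector $F$ indexed by the edges of $G$, write $F_a:=\sum_bF_{ab}$ and
\[
\Ent(F):=\sum_aF_a\ln F_a-\sum_{ab}F_{ab}\ln F_{ab},
\qquad
\Theta(F):=\Ent(F)+\min(\langle F,\ln p\rangle,\langle F,\ln q\rangle).
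\]
Both functions are continuous, concave, and positively homogeneous.
We find a circulation with large $\Theta$, round it to a walk, and count the rearrangements of that walk.

\emph{A circulation.}
Take a linked pair with $\gamma_{CD}=\gamma$.
Let $\mathcal N$ be the polytope of nonnegative circulations of total mass $1$ that are supported on edges inside $C$ or inside $D$.
Fix $t$, and let $\lambda$ and $h>0$ be the Perron eigenvalue and right eigenvector of $A_C(t)$.
The matrix with entries $A(t)_{ab}h_b/(\lambda h_a)$ is stochastic.
Its stationary edge distribution $\nu$ lies in $\mathcal N$ and satisfies
\[
\Ent(\nu)+t\langle\nu,\ln p\rangle+(1-t)\langle\nu,\ln q\rangle
=\sum_{ab}\nu_{ab}\ln\frac{\lambda h_a}{h_b}=f_C(t).
\]
The same construction works for $D$.
So for every $t\in[0,1]$, the maximum of the left side over $\nu\in\mathcal N$ is at least $\gamma$.
The left side is concave in $\nu$ and affine in $t$.
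By the minimax theorem, some $\nu\in\mathcal N$ has $\Theta(\nu)\ge\gamma$.

\emph{A walk.}
Take a walk of length at most $\ell^2$ that begins at an initial state, visits all states of $C\cup D$, and ends in $D$.
Write $(n-\ell^2)\nu$ as a nonnegative combination of at most $\ell^2$ simple cycles.
Round the coefficients down, and splice that many copies of each cycle into the walk.
The length is now at most $n$.
Continue inside $D$ until it is exactly $n$.
This gives a walk $x\in\Omega$ whose edge counts $F$ satisfy $F_{ab}\ge n\nu_{ab}-2\ell^2$.
Both $F$ and $n\nu$ have total mass $n$, so $\sum_{ab}|F_{ab}-n\nu_{ab}|\le4\ell^4$.
For $s,s'\in[0,n]$ we have $|s\ln s-s'\ln s'|\le|s-s'|(1+\ln n)+1$.
Hence
\begin{equation}
\label{eq:round}
\Theta(F)\ge n\gamma-O(\ell^4(\beta+\log n)).
\end{equation}

\emph{Rearrangements.}
For each state $a$, list in order the $F_a$ states to which $x$ moves from $a$.
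Permute every list arbitrarily, keeping its last entry in place.
Start at $x_0$, and always follow the next unused entry of the current list.
We claim that all entries get used.

Comparing in-degrees with out-degrees shows two things.
The new walk can get stuck only at $x_n$, and at that time every state with an exhausted list has had all its incoming edges used.
So if the last entry in the list of $a$ is an exhausted state, then $a$ is exhausted as well.
From any state visited by $x$, following last entries leads to $x_n$, because until then each move reaches a state whose last visit in $x$ is later.
Since $x_n$ is exhausted, the claim follows.

Distinct lists give distinct walks.
Fixing the last entry of a list reduces the number of its arrangements by a factor of at most $n$.
By the usual estimate of multinomial coefficients~\cite[Theorem 11.1.3]{CT06}, the number of walks from $x_0$ with edge counts $F$ is at least
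\[
n^{-\ell}\prod_a\frac{F_a!}{\prod_bF_{ab}!}\ \ge\ (n+1)^{-\ell^2-\ell}e^{\Ent(F)}.
\]
Each such walk has probability at least $2^{-\beta}e^{\langle F,\ln p\rangle}$ under $P$, and at least $2^{-\beta}e^{\langle F,\ln q\rangle}$ under $Q$.
Thus $S\ge2^{-\beta}(n+1)^{-\ell^2-\ell}e^{\Theta(F)}$, and \eqref{eq:round} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
On a piece $[c-r,c+r]$, Step 3 uses
\[
u(y)=r\kappa_t(c+ry)\,\pi_V(t+\ii(c+ry)),\qquad M(y)=A_V(t+\ii(c+ry))/\rho .
\]
For $|y|\le2$, the entries of $\pi_V$ and $A_V$ here have modulus at most $e^{2r\beta}\le2$.
So the entries of $u$ and $M$ are bounded by $2\eta^{-2}$ and $2^{\beta+1}$, and they are $B$-tame.
Since $\ell\Gamma\le2^B$, Lemma~\ref{lem:power} supplies the remaining hypothesis of Claim~\ref{clm:matrix}.
It also shows that the range $|\xi|>T$ contributes at most $\ell\Gamma e^{-2B^2}\le2^{-B}$ to \eqref{eq:term}.
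By Lemma~\ref{lem:cover}, the number $\widehat S:=\rho^n\widehat I$ satisfies
\[
|\widehat S-S_\sigma(\Omega)|\le2\ell^2(|\mesh|+1)\,2^{-B}\rho^n .
\]
By Lemma~\ref{lem:types}, $\rho^n\le e^{n\gamma+2}\le2^{O(\ell^4(\beta+\log n))}S$.
So \eqref{eq:goal} holds when $c_0$ is large enough.
\end{proof}

\begin{remark}
The proofs remain valid for marginals and initial distributions of total mass less than $1$.
Unequal priors can therefore be included, as one extra coordinate with a single symbol or as a scaling of $p_0$ and $q_0$.
Thus the algorithms estimate the Bayes error $\sum_x\min(\alpha P(x),(1-\alpha)Q(x))$ for any rational prior $\alpha$ given in the input.
\end{remark}

\section{\texorpdfstring{$\NP$}{NP}-hardness Beyond These Models}
\label{sec:hard}

We now prove Theorem~\ref{thm:hard}.

\subsection{Products of Markov Chains}

We reduce from \textsc{Partition}~\cite{Kar72}.
The input consists of positive integers $w_1,\dots,w_m$ with sum $W$, and the question is whether some $X\subseteq[m]$ has $w(X):=\sum_{j\in X}w_j=W/2$.
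Put $K:=2m+8$, $R:=KW^2$, and $n:=KR$.
Let the $j$-th pair of chains be that of Example~\ref{ex:gadget}, with $\theta_j:=1-w_j/R$.
Since $-s-s^2\le\ln(1-s)\le-s$ on $[0,1/2]$, every $X\subseteq[m]$ satisfies
\[
e^{-Kw(X)-1}\le\prod_{j\in X}\theta_j^n\le e^{-Kw(X)} .
\]
A point of $\Omega$ is determined by the set $X$ of chains that stay in the state $-$.
Hence
\[
S=2^{-m}\sum_{X\subseteq[m]}\min\Bigl(\prod_{j\in X}\theta_j^n,\ \prod_{j\notin X}\theta_j^n\Bigr).
\]

\paragraph{Case 1.}
Some $X$ has $w(X)=W/2$.
Its term alone gives $\ln S\ge-KW/2-m-1$.

\paragraph{Case 2.}
No such $X$ exists.
Then $\max(w(X),W-w(X))\ge(W+1)/2$ for every $X$, and so $\ln S\le-KW/2-m-4$.

\medskip
The two bounds differ by $3$, so a $1$-estimate tells the cases apart.
This proves (a).

\subsection{Bayes Nets of In-degree One}

Given a graph, create a ternary variable $X_{a,e}$ for each vertex $a$ and each edge $e$ incident to it.
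Under $P$, independently for each edge $e=ab$, the pair $(X_{a,e},X_{b,e})$ is uniform among pairs of distinct values.
Under $Q$, independently for each vertex, one of its variables is uniform and the others copy it.
Both are Bayes nets of in-degree one.
Their supports intersect exactly when the graph is $3$-colorable, which is $\NP$-hard to decide.
This proves (b).

\section{Conclusion}
\label{sec:conclusion}

For products and for Markov chains, the cost of estimating statistical similarity is governed by the length of the description, and the dimension enters only through its logarithm.
We have not optimized the polynomials in $\beta$, $\log n$, and the number of states, and we have not implemented the algorithms.

Two questions remain.
Both algorithms use that $P(x)^zQ(x)^{1-z}$ factors over the observed sequence, which fails in the presence of hidden states.
Does Theorem~\ref{thm:markov} extend to a fixed number of hidden states?
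The chains in Theorem~\ref{thm:hard}(a) never forget their initial state.
Is the problem for products of many chains tractable when every chain mixes quickly?

\appendix

\section{Proof of Claim~\ref{clm:scalar}}
\label{app:scalar}

Both appendices use a subdivision that keeps away from the roots of a polynomial.

\begin{lemma}
\label{lem:subdivide}
Let $\Delta$ be a nonzero polynomial over $\mathbb Q(\ii)$, and let $b\ge1$ be an integer.
In time polynomial in $b$ and the length of $\Delta$, one can find dyadic subintervals of $[-1,1]$ with disjoint interiors that cover all of it except for measure at most $2^{-b}$, such that each interval $[c-r,c+r]$ satisfies
\[
\Delta(c)\ne0
\qquad\text{and}\qquad
|\Delta(y)-\Delta(c)|\le|\Delta(c)|/2\quad\text{for all complex $y$ with }|y-c|\le4r .
\]
\end{lemma}

\begin{proof}
We may assume that $\Delta$ has degree $d\ge1$.
Begin with $[-1,1]$.
For an interval $[c-r,c+r]$, expand $\Delta(y)=\sum_k\Delta_k(y-c)^k$.
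Accept the interval if $|\Delta_k|(12r)^k\le|\Delta_0|$ for all $k\ge1$, and bisect it otherwise.
After squaring, this is an exact rational test.
An accepted interval has the required properties, because $\Delta$ is nonzero and $\sum_{k\ge1}3^{-k}=1/2$.

If every root is at distance at least $12dr$ from $c$, then $|\Delta_k/\Delta_0|\le\binom dk(12dr)^{-k}\le(12r)^{-k}$, and the interval is accepted.
So at most $d(12d+1)$ intervals are rejected at each depth.
Stop at depth $b+O(\log(d+1))$, and discard the intervals rejected there.
\end{proof}

\paragraph{Reduction to polynomials.}

Let $\widetilde g,\widetilde\Phi$ be the polynomials with the given approximate coefficients, which have $O(B)$ bits.
By Cauchy's estimate, on $[-1,1]$ they differ from $g,\Phi$ by at most $2^{1-9B}+10B\,2^{-10B}\le2^{-8B}$.
Therefore on $[-1,1]$
\[
|\widetilde ge^{\widetilde\Phi}-ge^\Phi|\le2^{-5B},\qquad
|\widetilde ge^{\widetilde\Phi}|\le2^{3B},\qquad
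\re\widetilde\Phi\le B+1 .
\]
Also $|\widetilde g|\le2^{O(B)}$ on the disc $|y|\le5$.
If $\widetilde\Phi$ is constant, integrate $\widetilde g$ exactly and use (F1).
Otherwise apply Lemma~\ref{lem:subdivide} to $\widetilde\Phi'$ with $b=5B$.
The uncovered set contributes at most $2^{-2B}$.

Fix one of the intervals, and put $g_0(y):=\widetilde g(c+ry)$, $\Psi(y):=\widetilde\Phi(c+ry)$, and $\omega:=|\Psi'(0)|$.
Then $\omega/2\le|\Psi'|\le3\omega/2$ on $|y|\le4$.
The interval contributes $r\int_{-1}^1g_0e^\Psi$.
The radii $r$ sum to at most $1$, so it suffices to compute each $\int_{-1}^1g_0e^\Psi$ to within $2^{-2B}$.
Let $K$ be a sufficiently large constant integer multiple of $B$.

\paragraph{Case 1: $\omega\le8K$.}

On $|y|\le4$ we have $|\Psi(y)-\Psi(0)|\le48K$.
So $g_0e^{\Psi-\Psi(0)}$ is bounded by $2^{O(K)}$ there, and a Taylor polynomial of degree $O(K)$ approximates it to within $2^{-K}$ on $[-1,1]$.
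The coefficients lie in $\mathbb Q(\ii)$ and can be computed exactly in time $\poly(B)$.
Integrate this polynomial and multiply by $e^{\Psi(0)}$, using (F1).
As $|e^{\Psi(0)}|\le e^{B+1}$, the error is at most $2^{O(B)-K}\le2^{-2B}$.

\paragraph{Case 2: $\omega>8K$.}

Define $g_{k+1}:=-(g_k/\Psi')'$.
Integrating by parts $K$ times gives
\[
\int_{-1}^1g_0e^\Psi=\sum_{k=0}^{K-1}\Bigl[\frac{g_k}{\Psi'}e^\Psi\Bigr]_{-1}^{1}+\int_{-1}^1g_Ke^\Psi .
\]
Let $s_k$ be the maximum of $|g_k|$ on the disc $|y|\le2-k/K$.
Cauchy's estimate gives $s_{k+1}\le K(2/\omega)s_k\le s_k/4$.
So the last integral has modulus at most $2^{O(B)}4^{-K}\le2^{-2B-1}$.

We have $g_k=h_k/(\Psi')^{2k}$, where $h_0=g_0$ and $h_{k+1}=(2k+1)h_k\Psi''-h_k'\Psi'$.
These polynomials have degree and bit length $\poly(B)$.
The sum of the boundary terms is therefore $\alpha_+e^{\Psi(1)}+\alpha_-e^{\Psi(-1)}$, where $\alpha_\pm\in\mathbb Q(\ii)$ can be computed exactly in time $\poly(B)$.
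Since $\re\Psi(\pm1)\le B+1$, fact (F1) evaluates this sum to within $2^{-2B-1}$ in time $\poly(B)$.
\qed

\section{Proof of Claim~\ref{clm:matrix}}
\label{app:matrix}

We perturb $M$ so that its eigenvalues are distinct and nonzero at all but finitely many points.
We then apply Claim~\ref{clm:scalar} to each eigenvalue.

\paragraph{Perturbation.}

For a $d\times d$ matrix $X$ with eigenvalues $\lambda_1,\dots,\lambda_d$, let
\[
\mathcal D(X):=\prod_j\lambda_j\cdot\prod_{j<k}(\lambda_j-\lambda_k)^2 .
\]
This is the determinant times the discriminant of the characteristic polynomial.
It is a homogeneous polynomial of degree $d^2$ in the entries of $X$, and it can be evaluated exactly in polynomial time.

Let $\widetilde u$ and $M_0$ be the polynomials with the given approximate coefficients.
On $[-1,1]$, their entries are within $2^{-18B}$ of those of $u$ and $M$.
Let $E:=\operatorname{diag}(1,\dots,d)$.
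The polynomial $s\mapsto\mathcal D(M_0(0)+sE)$ has degree $d^2$, with leading coefficient $\mathcal D(E)\ne0$.
So we can find $s\in\{j2^{-18B}:0\le j\le d^2\}$ at which it does not vanish.
Put $\widetilde M:=M_0+sE$.
Then $\Delta(y):=\mathcal D(\widetilde M(y))$ is a nonzero polynomial, which we compute by interpolation in time $\poly(B)$.

On $[-1,1]$ we have $\|\widetilde M-M\|\le\delta:=2^{-10B}$.
Expand $\widetilde M^n$ in $M$ and $\widetilde M-M$.
A term with $j$ factors $\widetilde M-M$ contains $j+1$ powers of $M$, and so
\[
\|\widetilde M^n-M^n\|\le\sum_{j\ge1}\binom nj2^{B(j+1)}\delta^j
=2^B\bigl((1+2^B\delta)^n-1\bigr)\le2^{3B+1}\delta .
\]
Consequently, on $[-1,1]$,
\begin{equation}
\label{eq:perturbed}
\|\widetilde M^n\|\le2^{B+1},\qquad
|\widetilde u^\top\widetilde M^n\one-u^\top M^n\one|\le2^{-5B},\qquad
|\widetilde u^\top\widetilde M^n\one|\le2^{3B}.
\end{equation}

\paragraph{Diagonalization.}

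Apply Lemma~\ref{lem:subdivide} to $\Delta$ with $b=5B$.
By \eqref{eq:perturbed}, the uncovered set contributes at most $2^{-2B}$.
Fix one of the intervals, and rescale the variable so that it becomes $[-1,1]$.
The value of $\Delta$ at its center is a nonzero element of $\mathbb Q(\ii)$ of length $\poly(B)$.
Hence $|\Delta|\ge2^{-\poly(B)}$ on the disc $|y|\le4$.

On this disc the eigenvalues of $\widetilde M$ are simple, so they form analytic functions $\lambda_1,\dots,\lambda_d$.
They are bounded by $2^{\poly(B)}$, because the entries of $\widetilde M$ are.
The lower bound on $|\Delta|$ then shows that every $|\lambda_j|$, and every $|\lambda_j-\lambda_k|$ with $j\ne k$, is at least $2^{-\poly(B)}$.
By Sylvester's formula,
\[
\widetilde u^\top\widetilde M^n\one=\sum_{j=1}^dg_je^{\Phi_j},
\qquad
g_j:=\widetilde u^\top\Bigl(\prod_{k\ne j}\frac{\widetilde M-\lambda_k\,\mathrm{Id}}{\lambda_j-\lambda_k}\Bigr)\one,
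\qquad
\Phi_j:=n\ln\lambda_j .
\]
Here $\ln\lambda_j(y):=\ln\lambda_j(0)+\int_0^y\lambda_j'/\lambda_j$, where $\ln\lambda_j(0)$ is any logarithm with imaginary part in $[-4,4]$.
By the bounds above and Cauchy's estimate for $\lambda_j'$, all $g_j$ and $\Phi_j$ are $B'$-tame for a fixed polynomial $B'=\poly(B)$, which we take to be at least $3B$.
On $[-1,1]$, \eqref{eq:perturbed} gives $|\lambda_j|^n\le2^{B+1}$, so $\re\Phi_j\le B'$ there.

\paragraph{Taylor coefficients.}

Let $\chi(y,\lambda):=\det(\lambda\,\mathrm{Id}-\widetilde M(y))$.
The numbers $\lambda_j(0)$ are found by (F1).
Write $\lambda_j(y)=\sum_k\lambda_{j,k}y^k$.
Comparing coefficients of $y^k$ in $\chi(y,\lambda_j(y))=0$ gives, for $k\ge1$,
\[
\lambda_{j,k}=-\frac{[y^k]\,\chi\bigl(y,\sum_{k'<k}\lambda_{j,k'}y^{k'}\bigr)}{\prod_{j'\ne j}(\lambda_j(0)-\lambda_{j'}(0))}.
\]
The first $10B'$ coefficients of $g_j$ and $\Phi_j$ then follow by arithmetic on truncated power series.
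This takes $\poly(B)$ operations, and all divisors have modulus at least $2^{-\poly(B)}$.
By Cauchy's estimate, the coefficients of $\lambda_j$, $1/\lambda_j$, and $1/(\lambda_j-\lambda_{j'})$ are at most $2^{\poly(B)}$.
Each series that arises is a short sum of products of $O(d)$ series with coefficients of this size, so all intermediate values are at most $2^{\poly(B)}$.
By (F2), we obtain the coefficients to within $2^{-10B'}$ in time $\poly(B)$.

Claim~\ref{clm:scalar} now gives each $\int_{-1}^1g_je^{\Phi_j}$ to within $2^{-B'}$.
We sum over $j$ and over the intervals, weighted by their radii.
The total error is at most $2\cdot2^{-5B}+2^{-2B}+d\,2^{-B'}\le2^{-B}$.
\qed

\end{document}
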